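# Markov's Inequality for Validity of Conformal Resampling Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuchibhotla showed that a union of conformal prediction sets from independent bootstrap runs has, with high probability, a prescribed mass under the bootstrap distribution. This note proves that theorem in a few lines, under a weaker condition on the number of runs, using only Markov's inequality and independence.

## 1 From Expected Mass to Guaranteed Mass

Let $\widehat\theta\in\mathbb R^p$ be an estimator of $\theta_0$ based on data $Z_1,\ldots,Z_n$, and let $\widehat\theta^{(*)}$ be its bootstrap version. Write $P^*$ for the law of $\sqrt n(\widehat\theta^{(*)}-\widehat\theta)$ given $\{Z_i\}$. No special property of this law is used below, so a studentized or subsampled statistic serves equally well.

A *bootstrap run* is a collection of $B$ independent draws from $P^*$. Conformal prediction turns a run into a set whose $P^*$-mass is at least $1-\alpha'$ on average. For a guarantee on the mass actually realized, Kuchibhotla (n.d.) performs $B'$ runs, independent given $\{Z_i\}$, and computes a set $\widehat R^\dagger_b$ from run $b$ alone. These sets satisfy

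$$
\mathbb E\big[P^*(\widehat R^\dagger_b)\,\big|\,\{Z_i\}\big]\geqslant 1-\alpha',\qquad 1\leqslant b\leqslant B', \tag{1}
$$

and the reported set is

$$
\widehat R^*:=\bigcup_{b=1}^{B'}\widehat R^\dagger_b. \tag{2}
$$

(The masses of all random sets are assumed measurable.) Theorem 1 of that paper states that $P^*(\widehat R^*)\geqslant1-\alpha$ with conditional probability at least $1-\delta$, provided

$$
\alpha'+\sqrt{\frac{2\alpha'\log(1/\delta)}{B'}}+\frac{\log(1/\delta)}{B'}\leqslant\alpha. \tag{3}
$$

The original proof, which is the only one we know of, studies the average of the $B'$ masses. It bounds their variances by the inequality of Bhatia and Davis (2000), in a step written for $\alpha'<1/2$. It then applies Bernstein's inequality to the average and compares the average with the mass of the union.

**A Motivating Example.** Take $\alpha=\delta=0.05$ and $\alpha'=0.025$. Condition (3) asks for $B'\geqslant448$ runs. Yet by Markov's inequality, a single run already has mass at least $0.95$ with probability at least $1/2$, and the union needs only one such run. *Is there any need to control the average?*

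## 2 A Solution based on Markov's Inequality

There is not. The following is Kuchibhotla's theorem with the square root deleted from (3).

**Theorem 1.** *Let $\alpha,\alpha'\in[0,1]$, $\delta\in(0,1]$ and an integer $B'\geqslant1$ satisfy*

$$
\alpha'+\frac{\log(1/\delta)}{B'}\leqslant\alpha. \tag{4}
$$

*If the sets $\widehat R^\dagger_1,\ldots,\widehat R^\dagger_{B'}$ are independent given $\{Z_i\}$ and satisfy (1), then their union obeys*

$$
\mathbb P\big(P^*(\widehat R^*)\geqslant1-\alpha\,\big|\,\{Z_i\}\big)\geqslant1-\delta. \tag{5}
$$

*Proof.* The argument is in Appendix A. □

Condition (3) implies (4), and it cannot hold when $\delta=0$. Theorem 1 therefore contains the original statement over its whole range of parameters. The proof involves no variance bound, no moment generating function and no case distinction.

The mechanism is borrowed from learning theory, where Markov's inequality followed by independent repetition is known as *confidence boosting*. It appears in Haussler et al. (1994); see also Shalev-Shwartz and Ben-David (2014, Exercise 13.1) and the account in Aden-Ali et al. (2022, Section 2). A learner must also identify a successful repetition, which usually takes a validation sample and a concentration inequality. The observation of this note is that the mechanism applies to (2) with that step omitted, since the union contains the successful set whichever one it is.

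Within conformal prediction, Colombo (2026, Theorem 2.1) uses Markov's inequality to bound the input-conditional coverage of a single predictor. Paul and Kuchibhotla (2026) study the bootstrap with a fixed number of draws, and obtain guarantees of marginal coverage rather than of the form (5).

For $\alpha>0$, the same reasoning gives a sharper bound. It is not needed for Theorem 1.

**Proposition 2.** *Let $0\leqslant\alpha'\leqslant\alpha$ and $0<\alpha<1$. If the sets $\widehat R^\dagger_1,\ldots,\widehat R^\dagger_{B'}$ are independent given $\{Z_i\}$ and satisfy (1), then*

$$
\mathbb P\big(P^*(\widehat R^*)<1-\alpha\,\big|\,\{Z_i\}\big)\leqslant(\alpha'/\alpha)^{B'}. \tag{6}
$$

*No smaller bound holds for all probability measures $P^*$ and all such sets.*

*Proof.* The argument is in Appendix B. □

In particular, with $\alpha'=\alpha/2$, the guarantee (5) holds as soon as $B'\geqslant\log_2(1/\delta)$, however small $\alpha>0$ is. Condition (3) always requires $B'\geqslant\log(1/\delta)/\alpha$.

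Both (5) and (6) pass to any set containing $\widehat R^*$. After the original theorem, Kuchibhotla (n.d.) also suggests a smaller set obtained by voting among the runs. That suggestion is separate from the theorem and is not treated here.

## 3 A Concrete Application to Hyper-rectangles

Consider simultaneous inference for a mean vector, as in Section 3 of Kuchibhotla (n.d.), with $P^*$ the bootstrap law of the centered and coordinatewise studentized sample mean. Fix $\alpha'\in(0,1)$ and take $B=2m$ for an integer $m\geqslant1/\alpha'-1$. In run $b$, the split conformal method of Papadopoulos et al. (2002) has three steps.

1. Use the first $m$ draws to choose nondecreasing functions $g_1,\ldots,g_p$, for instance the pre-pivoting transforms used by Kuchibhotla. Define the score $s(x):=\max_{j}g_j(|x_j|)$.

2. Set $k:=\lceil(m+1)(1-\alpha')\rceil\leqslant m$. Let $\widehat t$ be the $k$-th smallest score among the remaining $m$ draws.

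3. Return the (possibly unbounded) hyper-rectangle $\widehat R^\dagger_b:=\{x\in\mathbb R^p:s(x)\leqslant\widehat t\,\}$.

To check (1), add the score of a fresh draw to the $m$ scores in step 2. The fresh draw misses $\widehat R^\dagger_b$ only if its score strictly exceeds at least $k$ of the others. At most $m+1-k$ of these $m+1$ exchangeable scores have that property. A miss therefore has probability at most $1-k/(m+1)\leqslant\alpha'$.

The results of Section 2 now apply, in every dimension $p$, to the smallest hyper-rectangle containing $\widehat R^*$. For $\alpha=\delta=0.05$, $\alpha'=0.025$ and $B=78$, the budgets that certify (5) are as follows.

| Criterion | Runs $B'$ | Total draws $BB'$ |
|---|---|---|
| Original condition (3) | 448 | 34,944 |
| Theorem 1 | 120 | 9,360 |
| Proposition 2 | 5 | 390 |

These figures use nothing about the sets beyond (1) and independence. For split conformal sets specifically, one sufficiently long run also yields a guarantee of the form (5); see Vovk (2012, Proposition 2a).

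## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. (2022). The one-inclusion graph algorithm is not always optimal. *arXiv:2212.09270*.

Bhatia, R. and Davis, C. (2000). A better bound on the variance. *The American Mathematical Monthly*, 107(4):353–357.

Colombo, N. (2026). PAC-style bounds on the conditional validity of conformal predictors. *arXiv:2611.33023*.

Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292.

Kuchibhotla, A. K. (n.d.). Conformal prediction for validity of resampling inference. Preliminary manuscript, University of Pennsylvania.

Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002). Inductive confidence machines for regression. In *European Conference on Machine Learning*, pages 345–356. Springer.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. *arXiv:2604.15229*.

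Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, pages 475–490.

## APPENDIX

All probabilities and expectations below are conditional on $\{Z_i\}$.

## A Proof of Theorem 1

Let $Y_b:=1-P^*(\widehat R^\dagger_b)$ be the mass missed by run $b$, so that $\mathbb E[Y_b]\leqslant\alpha'$ by (1). Markov's inequality for the nonnegative variable $1-\alpha+Y_b$ gives

$$
\mathbb P(Y_b>\alpha)=\mathbb P(1-\alpha+Y_b>1)\leqslant1-\alpha+\alpha'\leqslant e^{-(\alpha-\alpha')}.
$$

If the union misses mass more than $\alpha$, then so does every run. By independence and (4),

$$
\mathbb P\big(P^*(\widehat R^*)<1-\alpha\big)\leqslant\prod_{b=1}^{B'}\mathbb P(Y_b>\alpha)\leqslant e^{-B'(\alpha-\alpha')}\leqslant\delta.\qquad\square
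$$

## B Proof of Proposition 2

Since $\alpha>0$, Markov's inequality for $Y_b$ itself gives $\mathbb P(Y_b>\alpha)\leqslant\alpha'/\alpha$. Inserting this into the product in Appendix A proves (6).

For optimality, let $P^*$ be uniform on $[0,1]$ and fix $a\in(\alpha,1)$. Let $\widehat R^\dagger_b=[a,1]$ if the first draw of run $b$ is at most $\alpha'/a$, and let $\widehat R^\dagger_b=[0,1]$ otherwise. These sets are independent, and $\mathbb E[Y_b]=a\cdot\alpha'/a=\alpha'$, so (1) holds. Their union has mass below $1-\alpha$ exactly when all of them equal $[a,1]$. This event has probability $(\alpha'/a)^{B'}$, which tends to $(\alpha'/\alpha)^{B'}$ as $a\downarrow\alpha$. □
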